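\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zeroth-order Asynchronous Algorithm with Variance Reduction\\ and an Optimal Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced zeroth-order methods for smooth nonconvex finite sums converge at rate $O(1/T)$, but only down to an error floor. Suppose that there are $l$ components on $\R^N$, each $L$-smooth, that the initial gap is $\Delta$, and that function values are accurate to $\delta$. The asynchronous method of Gu, Huo and Huang and its coordinate-based successors can then stall at squared gradient norm $NL\delta$, however they are tuned. We give a lock-free algorithm (AsyZOTVR) which, with $T\gtrsim Nl$ function values and delay $\tau$, reaches expected squared gradient norm
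\[
O\left(\frac{(N\sqrt l+\tau)L\Delta}{T}+L\delta\sqrt{\frac N\Lambda}\right),
\qquad \Lambda=\min\left\{N,\ \ln\Big(e+\frac{T\delta}{\sqrt N\Delta}\Big)\right\}.
\]
Both the errors and the schedule may be chosen by an adaptive adversary. For $N\gtrsim\ln^2T$ we prove that this floor, including its logarithm, is optimal up to a universal constant among all randomized algorithms, and that the delay term is optimal among non-blocking algorithms. Thus the optimal floor is attained together with the best rate known for exact values.
\end{abstract}

\section{Introduction}

In many learning problems the objective is the output of a simulator or of a black-box model, and an optimizer sees nothing but function values. These values are rarely exact: they are rounded, or produced by an inner solver that stops early. Finite differences magnify such errors. A zeroth-order method is therefore described by two quantities, the rate at which it converges and the floor at which it stops improving.

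Function values are often computed by many threads without synchronization. Lian et al.\ \cite{lian} analyzed asynchronous zeroth-order stochastic descent. Gu, Huo and Huang \cite{gu} added variance reduction and proved that their algorithm, AsyDSZOVR, has rate $O(1/T)$ down to a floor of order $NL^2\mu^2$, where $\mu$ is the finite-difference radius. Later work improved the rate. After ZO-SVRG \cite{liu}, the sequential methods SPIDER-SZO \cite{fang} and ZO-SPIDER-Coord \cite{ji} reached an $\epsilon$-stationary point with $O(Nl+N\sqrt l\,L\Delta/\epsilon^2)$ exact values. This is the best bound we know of; see \cite{peng,xia} for related lower bounds. With gradient oracles, asynchronous variance reduction has been developed for heterogeneous workers \cite{tyurin} and with an additive dependence on the delay \cite{jiang}.

The floor is less well understood. With exact values one can let $\mu\to0$. With errors of size $\delta$, coordinate differences have squared error of order $NL\delta$ at the best radius \cite{berahas}. Random smoothing tolerates more noise. This has been studied, together with lower bounds, for convex objectives \cite{singer,risteski,gasnikov,pasechnyuk}, for highly smooth objectives \cite{loginov}, and for local minima of a single function \cite{jin}. The standard smoothing estimates give a floor $O(\sqrt NL\delta)$ for gradient descent, which uses order $Nl$ values per step on a finite sum. They do not transfer directly to the fastest variance-reduced methods, whose estimators add up $\sqrt l$ inexact differences. To our knowledge, it was not known what the optimal floor is for a given budget, or whether it is compatible with the variance-reduced rate.

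We consider the problem of \cite{gu},
\begin{equation}\label{problem}
\min_{x\in\R^N} f(x)=\frac1l\sum_{i=1}^l f_i(x),\qquad N\ge2,
\end{equation}
where each $f_i$ is $L$-smooth and $f(x_0)-\inf f\le\Delta$. An oracle call at $(i,x)$ returns a number within $\delta\ge0$ of $f_i(x)$. Throughout, $T$ counts all oracle calls, and
\begin{equation}\label{Lambda}
\Lambda=\min\left\{N,\ \ln\Big(e+\frac{T\delta}{\sqrt N\Delta}\Big)\right\}.
\end{equation}

We propose an asynchronous zeroth-order algorithm with two-radius variance reduction (AsyZOTVR) and prove the following.
\begin{enumerate}
\item Its floor is $O(L\delta\sqrt{N/\Lambda})$ and its rate is $O((N\sqrt l+\tau)L\Delta/T)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:budget}). In terms of accuracy, for $\delta\lesssim\epsilon^2/L$ it needs
\[
O\left(Nl+\Big(N\sqrt l+\tau+Ne^{O(NL^2\delta^2/\epsilon^4)}\Big)\frac{L\Delta}{\epsilon^2}\right)
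\]
calls. The exponential price of the errors is \emph{added} to $N\sqrt l$ and does not multiply it.
\item If $N\gtrsim\ln^2T$, no algorithm has a floor of smaller order, even for $l=1$. The delay term cannot be improved either (Theorem~\ref{thm:lower}).
\end{enumerate}
The main contribution is the floor. The term $N\sqrt l$ matches the known sequential bound, and we prove no lower bound for it.

Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Algorithms}\label{sec:alg}

There are $p$ threads and a shared memory with atomic read, write, fetch-and-increment and compare-and-swap on single words. An iteration of a thread has three steps.
\begin{enumerate}
\item \textbf{Read:} obtain a query $(i,x)$ from the shared memory.
\item \textbf{Compute:} make one oracle call.
\item \textbf{Update:} write the result to the shared memory.
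\end{enumerate}
A schedule has \emph{delay at most $\tau$} if at most $\tau$ other iterations begin while any given iteration is in progress. We allow $\tau=\infty$. The letters $c,C$ denote positive universal constants that may change from line to line. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\caption{Rates and floors, up to constants and truncation at the trivial bound $L\Delta$. The first two floors are from Proposition~\ref{prop:coord}.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Asynchronous}&\textbf{Proved coefficient of $\Delta/T$}&\textbf{Floor}\\\hline
AsyDSZOVR \cite{gu}&Yes&at least $(N^2l+\sqrt N\tau)\widetilde L$&at least $NL\delta$\\
ZO-SPIDER-Coord \cite{ji}&No&$N\sqrt l\,L$&at least $NL\delta$\\
AsyZOTVR&Yes&$(N\sqrt l+\tau)L$&$L\delta\sqrt{N/\Lambda}$\\\hline
Lower bound&&$\tau L$&$L\delta\sqrt{N/\Lambda}$\\\hline
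\end{tabular}
\end{table}

\subsection{Brief Review of AsyDSZOVR}

Each of the $S$ epochs of AsyDSZOVR computes central differences of all components along all coordinates, with radii $\mu_1,\dots,\mu_N$. It then makes $m$ variance-reduced updates, each on $Y$ coordinates and with step size $\gamma$. For exact values, the main theorem of \cite{gu} bounds the average squared gradient norm by
\[
\frac{\Delta}{\varrho\gamma mS}+\frac{L^2\sum_j\mu_j^2}{4\varrho},\qquad\text{with some }0<\varrho\le\tfrac12 .
\]
It assumes a bounded delay, a Lipschitz constant $\widetilde L$ for the finite-difference gradient, and a bound on that gradient by a multiple of $\|\nabla f\|$. Its parameters satisfy $m\gamma\le Y/(5\widetilde LN^2)$ and $2N\widetilde L^2\gamma^2\tau^2<Y$. Since $T\ge S(Nl+Ym)$, this gives the coefficient in Table~\ref{tab}.

With inexact values, no choice of radii removes the factor $N$ from the floor.

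\begin{proposition}\label{prop:coord}
Let $\delta>0$. There are an instance and an oracle for which every coordinate difference at $x_0=0$, of any radius, is zero, while $\|\nabla f(0)\|^2=\min\{NL\delta,L\Delta\}$. On this instance AsyDSZOVR and ZO-SPIDER-Coord never move.
\end{proposition}
\begin{proof}
Let $a=\min\{\delta,\Delta/N\}$ and $f_i(x)=a\sum_j\sin(\sqrt{L/a}\,x^{(j)})$, where $x^{(j)}$ is the $j$-th coordinate. This function is $L$-smooth, has gap $Na$, and satisfies $\|\nabla f(0)\|^2=NLa$. On the coordinate axes $|f_i|\le\delta$, so the oracle may return $0$ there.
\end{proof}

\subsection{AsyZOTVR}

AsyZOTVR runs variance reduction at a large radius $R$, where oracle errors do little harm but the smoothing bias is large. It then removes this bias with an expensive estimator at a small radius $\mu$. The bias of each component is only $O(LR)$, so a few sampled components suffice for the correction.

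The inputs are $\mu>0$, a number of stages $K$, and $\kappa\in[1,N]$. Set
\begin{equation}\label{params}
J=\lceil\tfrac12\log_2l\rceil,\quad b=\lceil\kappa(J+1)^2\rceil,\quad R=\mu\sqrt b,\quad
b_j=\lceil2^{(J+3j)/2}\rceil\ \ (0\le j<J),\quad\gamma=\frac1{5L}.
\end{equation}
Write
\[
d_i(x,u;r)=\frac{f_i(x+ru)-f_i(x-ru)}{2r},
\]
and let $\widetilde d_i$ be the same quotient computed from oracle answers, so that $|\widetilde d_i-d_i|\le\delta/r$. A \emph{sample} is a pair $(i,U)$ of a uniform index and an independent Haar-distributed orthogonal matrix.

\paragraph{Coarse estimator.} We take coordinate differences in a random basis (see \cite{kozak}):
\[
G_i(x;U)=\sum_{k=1}^Nd_i(x,Ue_k;R)\,Ue_k .
\]
Its computed version $\widetilde G_i$ uses $\widetilde d_i$ and costs $2N$ calls.

\paragraph{Fine estimator.} Let $Q=\lceil e^\kappa\rceil$ and $m=C_0N$, where $C_0$ is a universal integer. For $s\in\R^{m\times Q}$ define the norm
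\[
\|s\|_*=\frac1m\sum_{a=1}^m\max_{k\le Q}|s_{ak}| .
\]
Fix unit vectors $\phi_{ak}\in\R^N$ such that
\begin{equation}\label{frame}
\big\|(\ip{g}{\phi_{ak}})_{a,k}\big\|_*\ge c\sqrt{\kappa/N}\,\|g\|\qquad\text{for all }g\in\R^N .
\end{equation}
They exist by Lemma~\ref{lem:frame}. The fine estimator costs $2mQ$ calls and solves a linear program, with ties broken by least norm:
\begin{equation}\label{fine}
\widehat g_i(x;U)\in\arg\min_{g}\ \big\|\big(\widetilde d_i(x,U\phi_{ak};\mu)-\ip{g}{U\phi_{ak}}\big)_{a,k}\big\|_* .
\end{equation}

\paragraph{Recursion.} Stage $t$ is a \emph{root} if $2^J$ divides $t$. Otherwise its \emph{level} $j(t)$ is the largest $j$ with $2^j\mid t$, and its \emph{parent} is $t^-=t-2^{j(t)}$. Every stage reaches a root in at most $J$ parent steps, so few errors are ever added together. Algorithm~\ref{alg} gives the method. Recursive estimators are due to \cite{nguyen,fang}, and nested or tree-shaped versions appear in \cite{zhouxu,asi,arora}. Correcting a cheap biased estimator with a few expensive samples is the principle of multilevel Monte Carlo \cite{giles}.

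\begin{algorithm}[ht]
\caption{AsyZOTVR}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,K-1$}
\IF{$t$ is a root}
\STATE Let $w_t$ be the average of $\widetilde G_i(x_t;U)$ over a list that contains every $i$ exactly $\lceil b/l\rceil$ times, each time with a fresh $U$.
\ELSE
\STATE With $b_{j(t)}$ fresh samples, set $w_t=w_{t^-}+\frac1{b_{j(t)}}\sum_{(i,U)}\big(\widetilde G_i(x_t;U)-\widetilde G_i(x_{t^-};U)\big)$.
\ENDIF
\STATE With $b$ fresh samples, set $v_t=w_t+\frac1b\sum_{(i,U)}\big(\widehat g_i(x_t;U)-\widetilde G_i(x_t;U)\big)$.
\STATE $x_{t+1}=x_t-\gamma v_t$.
\ENDFOR
\STATE Output $\widehat x$, drawn uniformly from $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Lock-free execution.} The samples of stage $t$ form a block $\xi_t$ of a shared random tape. All queries of the stage are determined by $x_0,\dots,x_t$ and $\xi_t$, and their number is fixed in advance. Each query has a memory cell, initially empty. Filling the cells is an instance of the Write-All problem \cite{kanellakis}, and we use the usual remedy of duplicating unfinished tasks.

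A shared pointer designates a \emph{record}. A record holds the state of Algorithm~\ref{alg} at the start of the current stage, a list of \emph{tickets} (indices of queries), and a counter. The first record of a stage has one ticket per query. Records are never reused. Each thread repeats the following until a record of stage $K$ is installed.
\begin{enumerate}
\item \textbf{Read:} read the pointer and claim the next ticket by incrementing the counter. An iteration begins with a successful claim.
\item \textbf{Compute:} make the oracle call named by the ticket.
\item \textbf{Update:} write the answer in the cell of that query, possibly overwriting another answer.
\end{enumerate}
If no ticket was left, the thread instead scans the cells of the stage. If it sees empty cells, it prepares a record listing only those queries, each with twice as many tickets as before. Otherwise it computes $x_{t+1}$ from the answers it saw and prepares the first record of stage $t+1$. In both cases it tries once to replace the record it read by compare-and-swap. No thread waits for another, and $\xi_t$ is not read before $x_t$ has been installed.

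\section{Convergence Analysis}\label{sec:analysis}

We first prove the guarantee for AsyZOTVR and then the lower bounds. The analysis uses the following assumptions and facts.

\begin{enumerate}
\item \textbf{Objective.}
\begin{assumption}\label{ass:smooth}
Each $\nabla f_i$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}

\item \textbf{Errors and schedule.}
\begin{assumption}\label{ass:oracle}
Every answer is within $\delta$ of the true value. The answers and the schedule may depend on the functions and on the whole past, but not on blocks of the random tape that have not been accessed. At least one thread keeps running.
\end{assumption}
In particular, repeated queries may receive different answers. Let $\mathcal F_t$ be generated by $\xi_0,\dots,\xi_{t-1}$ and the history up to the installation of $x_t$. Then $\xi_t$ is independent of $\mathcal F_t$.

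\item \textbf{Concentration on the sphere.} Let $u$ be uniform on the unit sphere of $\R^N$, and let $h$ be odd and $A$-Lipschitz, so that $\E h(u)=0$. The Poincar\'e and L\'evy inequalities \cite{ledoux,vershynin} state that
\begin{equation}\label{sphere}
\E h(u)^2\le\frac{A^2}{N-1}\le\frac{2A^2}N,\qquad\PP(|h(u)|>s)\le2e^{-cNs^2/A^2}.
\end{equation}
Let $u_1,\dots,u_Q$ be uniform, not necessarily independent. Since $\ln Q\le2\kappa$, a union bound gives the sub-Gaussian norm estimate
\begin{equation}\label{max}
\Big\|\max_{k\le Q}|h(u_k)|\Big\|_{\psi_2}\le CA\sqrt{\kappa/N}.
\end{equation}

\item \textbf{Central differences.} The gradient of $d_i(x,u;r)$ in $u$ is $\frac12(\nabla f_i(x+ru)+\nabla f_i(x-ru))$. Hence, as functions of $u$ on the unit ball,
\begin{equation}\label{odd}
\begin{aligned}
&d_i(x,u;r)-\ip{\nabla f_i(x)}{u}&&\text{is odd and $Lr$-Lipschitz},\\
&d_i(x,u;r)-d_i(y,u;r)&&\text{is odd and $L\|x-y\|$-Lipschitz}.
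\end{aligned}
\end{equation}
The use of concentration for central differences follows Shamir \cite{shamir}. We abbreviate
\[
\omega=L^2\mu^2+\frac{N\delta^2}{\kappa\mu^2}.
\]
\end{enumerate}

\subsection{Upper Bound}

Lemmas~\ref{lem:coarse}--\ref{lem:fine} treat the two estimators. Lemma~\ref{lem:error} bounds the error of $v_t$, and Lemma~\ref{lem:async} bounds the cost of asynchrony.

\begin{lemma}\label{lem:coarse}
For fixed $i,x,y$,
\[
\E\|G_i(x;U)-\nabla f_i(x)\|^2\le2L^2R^2,\qquad\E\|G_i(x;U)-G_i(y;U)\|^2\le2L^2\|x-y\|^2 .
\]
Moreover, $\|\widetilde G_i(x;U)-G_i(x;U)\|\le\sqrt N\delta/R$ always holds.
\end{lemma}
\begin{proof}
Expand each squared norm in the orthonormal basis $(Ue_k)$. Each $Ue_k$ is uniform on the sphere, so (\ref{sphere}) and (\ref{odd}) give the first two bounds. In the third, each of the $N$ coefficients has absolute value at most $\delta/R$.
\end{proof}

The next lemma is a Euclidean embedding of the type studied in \cite{flm}.

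\begin{lemma}\label{lem:frame}
If $C_0$ is a large enough universal constant, then for every $\kappa\in[1,N]$ there are unit vectors satisfying (\ref{frame}).
\end{lemma}
\begin{proof}
Draw the $\phi_{ak}$ independently and uniformly. For a unit vector $g$ let $X_a=\max_k|\ip{g}{\phi_{ak}}|$. Its mean $\rho$ does not depend on $g$.

We first show $\rho\ge c\sqrt{\kappa/N}$. Take $g=e_1$ and write $\phi_{1k}=(z_k,z_k')/\|(z_k,z_k')\|$ with $(z_k,z_k')\in\R\times\R^{N-1}$ standard Gaussian. We have $\PP(|z_k|\ge\sqrt\kappa)\ge ce^{-(\sqrt\kappa+1)^2/2}\ge ce^{-\kappa-1}$. As $Q\ge e^\kappa$, with probability at least $c$ some $k$ has $|z_k|\ge\sqrt\kappa$. For the first such $k$, Markov's inequality gives $\|z_k'\|^2\le2N$ with conditional probability at least $1/2$. In that case $X_1\ge\sqrt{\kappa/(3N)}$, which proves the bound on $\rho$.

By (\ref{max}), $\|X_a\|_{\psi_2}\le C\rho$. Let $n(g)$ denote the left side of (\ref{frame}), which is a seminorm. Hoeffding's inequality for independent sub-Gaussian variables gives $\PP(|n(g)-\rho|>\rho/4)\le2e^{-cm}$ for each unit $g$. The sphere has a $\frac14$-net of at most $9^N$ points. For large $C_0$ there is thus a choice of vectors with $\frac34\rho\le n\le\frac54\rho$ on the net. The maximum $\bar n$ of $n$ on the sphere satisfies $\bar n\le\frac54\rho+\frac14\bar n$, so $\bar n\le\frac53\rho$. Therefore $n\ge\frac34\rho-\frac5{12}\rho=\frac13\rho$ on the sphere.
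\end{proof}

\begin{lemma}\label{lem:fine}
For fixed $i,x$ we have $\E\|\widehat g_i(x;U)-\nabla f_i(x)\|^2\le C\omega$, even if the errors depend on $U$.
\end{lemma}
\begin{proof}
Let $h(u)=d_i(x,u;\mu)-\ip{\nabla f_i(x)}{u}$ and $Z=\|(h(U\phi_{ak}))_{a,k}\|_*$. The objective in (\ref{fine}) is at most $Z+\delta/\mu$ at $g=\nabla f_i(x)$, hence also at its minimizer. The triangle inequality and (\ref{frame}), applied to $U^\top(\widehat g_i-\nabla f_i(x))$, give
\[
c\sqrt{\kappa/N}\,\|\widehat g_i(x;U)-\nabla f_i(x)\|\le2(Z+\delta/\mu).
\]
The variable $Z$ does not involve the errors. By Jensen's inequality, (\ref{max}) and (\ref{odd}), $\E Z^2\le CL^2\mu^2\kappa/N$. Squaring and taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:oracle},
\[
\sum_{t<K}\E\|v_t-\nabla f(x_t)\|^2\le CK\omega+20L^2\gamma^2\sum_{t<K}\E\|v_t\|^2 .
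\]
\end{lemma}
\begin{proof}
Both estimators are bounded on bounded sets, uniformly in the samples and errors. By induction every $x_t$ and $v_t$ is a bounded random variable, so all expectations are finite.

Let $\bar G(x)=\E_{i,U}G_i(x;U)$. Define $w_t^\circ$ as $w_t$, with the same iterates and samples, but with $G$ in place of $\widetilde G$. Then $v_t-\nabla f(x_t)=E_1+E_2+E_3+E_4$, where
\begin{align*}
E_1&=w_t^\circ-\bar G(x_t),\\
E_2&=w_t-w_t^\circ-\tfrac1b\textstyle\sum\big(\widetilde G_i(x_t;U)-G_i(x_t;U)\big),\\
E_3&=\tfrac1b\textstyle\sum\big(\nabla f_i(x_t)-G_i(x_t;U)\big)-\big(\nabla f(x_t)-\bar G(x_t)\big),\\
E_4&=\tfrac1b\textstyle\sum\big(\widehat g_i(x_t;U)-\nabla f_i(x_t)\big),
\end{align*}
and the sums run over the samples of line~7.

The term $E_2$ is a sum of at most $2J+2$ averaged errors of the coarse estimator: one from the root, two from each parent step, and one from line~7. By Lemma~\ref{lem:coarse} and (\ref{params}),
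\[
\|E_2\|\le(2J+2)\frac{\sqrt N\delta}R\le\frac{2\sqrt N\delta}{\sqrt\kappa\,\mu}.
\]
Given $\mathcal F_t$, the term $E_3$ is an average of $b$ independent centered vectors, so $\E\|E_3\|^2\le2L^2R^2/b=2L^2\mu^2$. Jensen's inequality and Lemma~\ref{lem:fine} give $\E\|E_4\|^2\le C\omega$.

It remains to bound $E_1$. For a root $s$ put $\zeta_s=w_s^\circ-\bar G(x_s)$. For other $s$ put $\zeta_s=w_s^\circ-w_{s^-}^\circ-\bar G(x_s)+\bar G(x_{s^-})$. Each $\zeta_s$ is $\mathcal F_{s+1}$-measurable and has mean zero given $\mathcal F_s$, so the $\zeta_s$ are orthogonal in $L^2$. A root averages at least $b$ conditionally independent terms. Let $\mathcal A(t)$ be the set of non-root stages on the chain $t,t^-,\dots$ that ends at the root. This set is deterministic, and $E_1$ is the sum of $\zeta_s$ along the chain. Lemma~\ref{lem:coarse} and the Cauchy--Schwarz inequality give
\begin{align*}
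\E\|E_1\|^2&\le2L^2\mu^2+\sum_{s\in\mathcal A(t)}\frac{2L^2}{b_{j(s)}}\E\|x_s-x_{s^-}\|^2\\
&\le2L^2\mu^2+2L^2\gamma^2\sum_{s\in\mathcal A(t)}\frac{2^{j(s)}}{b_{j(s)}}\sum_{k=s^-}^{s-1}\E\|v_k\|^2 .
\end{align*}
A stage $s$ of level $j$ lies in $\mathcal A(t)$ only for $s\le t<s+2^j$. The intervals $[s^-,s)$ of a given level are disjoint. After summing over $t$, the coefficient of each $\E\|v_k\|^2$ is therefore at most
\[
2L^2\gamma^2\sum_{j<J}\frac{4^j}{b_j}\le2L^2\gamma^2\sum_{j<J}2^{(j-J)/2}\le5L^2\gamma^2 .
\]
The lemma follows from $\|\sum_{a=1}^4E_a\|^2\le4\sum_{a=1}^4\|E_a\|^2$.
\end{proof}

\begin{lemma}\label{lem:async}
Let $\bar\tau=\min\{\tau+1,\ p\log_2(2p)\}$. A stage with $n$ queries is completed using at most $n+3\bar\tau$ oracle calls.
\end{lemma}
\begin{proof}
At most $P=\min\{p,\tau+1\}$ iterations are in progress at any time. Number the installed records of the stage from $0$. In record $k$, each listed query has $2^k$ tickets, and unlisted queries already have answers. A scan starts only after all tickets of the record are claimed. If it sees an empty cell, all $2^k$ tickets of that query were in progress when the scan started. Hence record $k+1$ has at most $2P$ tickets, and it exists only if $2^k\le P$. The records after the first thus hold at most $2p\log_2(2p)$ tickets in total.

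Now let $\tau<\infty$. Once $\tau+1$ of these extra tickets have been claimed, all tickets of record $0$ are finished. The record containing the $(\tau+1)$-th extra ticket is therefore the last of the stage. So there are at most $\tau+2P\le3(\tau+1)$ extra tickets.

Finally, in each pass of a running thread either a ticket is claimed or the pointer advances. Hence the stage ends.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:oracle} hold, and let $\mu>0$, $1\le\kappa\le N$ and $K\ge1$. Then AsyZOTVR satisfies
\begin{equation}\label{main}
\frac1K\sum_{t<K}\E\|\nabla f(x_t)\|^2\le\frac{10L\Delta}K+C\left(L^2\mu^2+\frac{N\delta^2}{\kappa\mu^2}\right).
\end{equation}
In every execution it makes at most $C_1(Nl+KW)$ oracle calls, where $C_1$ is universal and
\[
W=N\sqrt l+Ne^{3\kappa}+\bar\tau .
\]
\end{theorem}
\begin{proof}
By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac\gamma2\|\nabla f(x_t)\|^2-\frac\gamma2(1-L\gamma)\|v_t\|^2+\frac\gamma2\|v_t-\nabla f(x_t)\|^2 .
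\]
Sum over $t$, take expectations and apply Lemma~\ref{lem:error}. The terms in $\|v_t\|^2$ cancel because $20L^2\gamma^2=\frac45=1-L\gamma$. This gives (\ref{main}).

We now count queries, using $\sqrt l\le2^J\le2\sqrt l$. There are at most $\min\{K,1+K2^{-J}\}$ roots, each with at most $2N(l+b)$ queries in line~3. Together they use at most $2Nl+2KN(\sqrt l+b)$. There are at most $K2^{-j}$ stages of level $j$, so line~5 uses at most
\[
\sum_{j<J}4Nb_jK2^{-j}\le8KN\sum_{j<J}2^{(J+j)/2}\le CKN\sqrt l .
\]
In each stage, line~7 uses
\[
2b(N+mQ)\le CN\kappa e^\kappa(J+1)^2\le CN\big(\kappa^2e^{2\kappa}+(J+1)^4\big)\le CN\big(e^{3\kappa}+\sqrt l\big)
\]
queries, and this also bounds $Nb$. Lemma~\ref{lem:async} adds at most $3K\bar\tau$ calls.
\end{proof}

For $\delta=0$ and $\kappa=1$, Theorem~\ref{thm:upper} replaces the floor $NL^2\mu^2$ of \cite{gu} by $O(L^2\mu^2)$, without using any radius smaller than $\mu$. It needs neither a delay bound nor assumptions on the finite-difference gradient. Optimizing $\mu$ and $\kappa$ gives the bounds in the introduction.

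\begin{corollary}\label{cor:budget}
For every $T\ge2C_1Nl$, the parameters can be chosen so that at most $T$ calls are made and
\[
\E\|\nabla f(\widehat x)\|^2\le C\left(\frac{(N\sqrt l+\bar\tau)L\Delta}T+L\delta\sqrt{\frac N\Lambda}\right).
\]
\end{corollary}
\begin{proof}
Take $\kappa=\max\{1,\Lambda/4\}$, $L\mu^2=\delta\sqrt{N/\kappa}+\Delta/T$ and $K=\lfloor T/(2C_1W)\rfloor$. If $K=0$, output $x_0$, for which $\|\nabla f(x_0)\|^2\le2L\Delta\le4C_1WL\Delta/T$. Otherwise apply Theorem~\ref{thm:upper}. In both cases the error is at most $C(WL\Delta/T+L\delta\sqrt{N/\kappa})$.

If $\kappa=1$, then $Ne^{3\kappa}\le CN\sqrt l$. If $\kappa>1$, then (\ref{Lambda}) gives $T\delta/(\sqrt N\Delta)\ge e^{4\kappa}-e\ge e^{4\kappa}/2$, so
\[
\frac{Ne^{3\kappa}L\Delta}T\le2L\delta\sqrt Ne^{-\kappa}\le2L\delta\sqrt{N/\kappa}.
\]
Since $\kappa\ge\Lambda/4$, the claim follows.
\end{proof}

\begin{corollary}\label{cor:eps}
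If $\epsilon^2\le L\Delta$ and $\delta\le c\epsilon^2/L$, then AsyZOTVR attains $\E\|\nabla f(\widehat x)\|^2\le\epsilon^2$ with
\[
O\left(Nl+\Big(N\sqrt l+\bar\tau+Ne^{CNL^2\delta^2/\epsilon^4}\Big)\frac{L\Delta}{\epsilon^2}\right)
\]
calls. In particular, errors up to $c(\epsilon^2/L)\min\{1,\sqrt{\ln(el)/N}\}$ do not change the order of this bound.
\end{corollary}
\begin{proof}
For a small universal $c_1>0$, take $\mu=c_1\epsilon/L$, $\kappa=\max\{1,NL^2\delta^2/(c_1\epsilon)^4\}$ and $K=\lceil20L\Delta/\epsilon^2\rceil$. If $\delta\le c_1^2\epsilon^2/L$, then $\kappa\le N$ and $\omega\le2c_1^2\epsilon^2$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Lower Bounds}

As in \cite{carmon,zhouhan}, the hard function hides a sequence of random directions that must be found in order. To obtain the right floor, each new direction must be detectable only at a bounded distance, since otherwise a large radius would overcome the errors. We achieve this with a smooth binary counter. A different multiscale construction is used in \cite{zhouliu} for exact oracles in fixed dimension. Lemma~\ref{lem:hard} describes our function, and Lemma~\ref{lem:lazy} shows how errors conceal one direction.

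Take a complete binary tree of height $H\ge1$ with $M=2^H$ leaves $\ell_0,\dots,\ell_{M-1}$, listed from left to right. Number the internal nodes $1,\dots,M-1$ so that $\ell_{v-1}$ is the last leaf in the left subtree of $v$ and $\ell_v$ is the first leaf in its right subtree. The odd nodes have height $1$.

The variable is $y=(y_1,\dots,y_H)$ with $y_j\in\R^{D_j}$. A node $v$ of height $j$ carries a \emph{key} $\theta_v\in\R^{D_j}$. Put
\[
\nu(z)=\sqrt{1+\|z\|^2},\qquad s_v(y)=\ip{\theta_v}{y_j}-\tfrac12\nu(y_j),\qquad r_j=(3/2)^j .
\]
Fix a nondecreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let $\chi_v=\chi(s_v/r_j)$. For $a<a'$ fix a $C^2$ function $\psi_{a,a'}$ that vanishes on $(-\infty,a-1]$, has slope $4$ on $[a,a']$, is constant on $[a'+1,\infty)$, and satisfies $0\le\psi_{a,a'}'\le4$ and $|\psi_{a,a'}''|\le C$.

Let $B_0=36$ and $B_j=2B_{j-1}+4(2r_j+1)$. At the leaves set $P_{\ell_k}=\psi_{-6,1}(s_{k+1})$ for $k\le M-2$, and $P_{\ell_{M-1}}=0$. For a node $v$ of height $j$ with left child $v'$ and right child $v''$, set
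\begin{equation}\label{rec}
P_v=(1-\chi_v)P_{v'}+\chi_v\,(P_{v''}+B_{j-1})+\psi_{1,2r_j}(s_v).
\end{equation}
The hard function is
\[
F(y)=\sum_{j=1}^H\nu(y_j)-P_{\rm root}(y).
\]
For $0\le k\le M-2$, let $F^{[k]}$ be obtained by replacing $\chi_v$ and the last term of (\ref{rec}) by zero at all nodes $v>k$.

\begin{lemma}\label{lem:hard}
There is a universal $C_2\ge1$ such that the following hold. In (ii) and (iii), assume that all keys have norm in $[\frac9{10},\frac32]$.
\begin{enumerate}
\item[(i)] If $s_v(y)\le0$ for all $v>k$, then $F(y)=F^{[k]}(y)$. The function $F^{[k]}$ involves only $\theta_1,\dots,\theta_{k+1}$. The key $\theta_{k+1}$ enters only through a term $-\pi(y)\psi_{-6,1}(s_{k+1}(y))$, where $\pi(y)\in[0,1]$ does not depend on it.
\item[(ii)] $F$ is $C_2$-smooth and $F(0)-\inf F\le C_2M$.
\item[(iii)] If $s_{M-1}(y)\le0$, then $\|\nabla F(y)\|\ge\frac12$.
\end{enumerate}
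\end{lemma}
\begin{proof}
(i) The replaced terms vanish when $s_v\le0$. When (\ref{rec}) is expanded, each leaf is weighted by the product of the factors $\chi_v$ or $1-\chi_v$ along its path. The weight of $\ell_v$ contains $\chi_v$, so it is zero in $F^{[k]}$ for $v>k$. Of the remaining terms, only the leaf $\ell_k$ involves a key beyond $\theta_k$.

(ii) By induction, $0\le P_v\le B_j\le C2^j$ at height $j$. As $\nu$ is smallest at $0$, the gap is at most $B_H$.

We have $\|\nabla s_v\|\le2$, $\|\nabla^2s_v\|\le1/(2\nu(y_j))$ and $s_v\le\nu(y_j)$. The derivatives of $\chi_v$ vanish unless $s_v\ge r_j$, and then $\nu(y_j)\ge r_j$. Hence $\|\nabla\chi_v\|\le C/r_j$ and $\|\nabla^2\chi_v\|\le C/r_j^2$. Every term $\psi(s_v)$ has gradient and Hessian bounded by a universal constant $C'$.

Let $A_j$ be the supremum of $\|\nabla P_v\|$ at height $j$. Differentiating (\ref{rec}) gives $A_j\le A_{j-1}+C2^j/r_j+C'$, so $A_j\le C(4/3)^j$. The Hessian of (\ref{rec}) is the sum of three parts. The first is a convex combination of the Hessians of the children. The second is the Hessian of the last term, which acts only on block $j$. The third contains the derivatives of $\chi_v$ and has norm at most
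\[
CA_{j-1}/r_j+CB_{j-1}/r_j^2\le C(8/9)^j .
\]
By induction, for every direction $z=(z_1,\dots,z_H)$,
\[
|z^\top\nabla^2P_v\,z|\le\Big(C'+C\sum_{k\le j}(8/9)^k\Big)\|z\|^2+C'\sum_{k\le j}\|z_k\|^2 .
\]
The right side is at most a universal multiple of $\|z\|^2$, and $\sum_j\nu(y_j)$ is $1$-smooth.

(iii) Suppose $\|\nabla F(y)\|<\frac12$. We walk down from the root, going left when $\chi_v=0$ and right when $\chi_v=1$, and show that one of these always holds.

Let the walk be at a node $v$ of height $j$. The gates and last terms of its ancestors involve only higher blocks. So, as a function of $y_j$, $P_{\rm root}$ equals $P_v$ plus a constant. Each leaf uses the key of one of its ancestors, so $P_v$ depends on $y_j$ only through $s_v$. Let $a=\partial P_v/\partial s_v$. Since $P_{v''}+B_{j-1}\ge P_{v'}$,
\begin{equation}\label{slope}
a\ge\psi_{1,2r_j}'(s_v)+\pi_v\,\psi_{-6,1}'(s_v)\ge0,
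\end{equation}
where $\pi_v$ is the weight of the leaf $\ell_{v-1}$ in $P_v$. With $z=y_j/\nu(y_j)$ we have $\|z\|<1$ and
\[
\nabla_{y_j}F=(1+a/2)z-a\theta_v .
\]
If $a\ge4$, this vector has norm at least $\frac25a-1>\frac12$. So $a<4$, and (\ref{slope}) shows that $s_v\notin[1,2r_j]$.

If $s_v<-6$, then $\ip{\theta_v}{z}<\frac12$, and $\nu(y_j)>3$ because $s_v\ge-2\nu(y_j)$. This would give
\[
\ip{\nabla_{y_j}F}{z}\ge(1+a/2)\|z\|^2-a/2=1-\frac{1+a/2}{\nu(y_j)^2}\ge\frac23,
\]
which is impossible. Thus either $s_v\in[-6,1)$ and $\chi_v=0$, or $s_v>2r_j$ and $\chi_v=1$.

The walk ends at some leaf $\ell_k$. If $k\le M-2$, it went left at $v=k+1$, so $s_v\in[-6,1)$ and $\pi_v=1$. Then (\ref{slope}) gives $a\ge4$ at that node, a contradiction. So $k=M-1$. The walk therefore went right at node $M-1$, and $s_{M-1}(y)>0$.
\end{proof}

The oracle will answer from an estimate of the current key, and will revise the estimate only when a query exposes a large discrepancy. This lazy updating is borrowed from private query answering \cite{hardt}.

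\begin{lemma}\label{lem:lazy}
Let $\theta\sim\mathcal N(0,I_D/D)$, $\kappa\ge1$, $\eta=\sqrt{8\kappa/D}$ and $n\le De^\kappa/256$. Start with $V_0=\{0\}$, and let $\widehat\theta_k$ denote the orthogonal projection of $\theta$ onto $V_k$. For $k=1,\dots,n$, let $u_k$ be a vector of norm at most $1$ determined by $\widehat\theta_0,\dots,\widehat\theta_{k-1}$ and by randomness independent of $\theta$. Set
\[
V_k=\begin{cases}V_{k-1}+\R u_k&\text{if }|\ip{\theta-\widehat\theta_{k-1}}{u_k}|>\eta,\\V_{k-1}&\text{otherwise.}\end{cases}
\]
Then $|\ip{\theta-\widehat\theta_k}{u_k}|\le\eta$ for all $k$, and $\PP(\max_k\|\widehat\theta_k\|>\frac14)\le e^{-D/128}$.
\end{lemma}
\begin{proof}
The first claim holds because the inner product is zero after an enlargement. For the second, fix the independent randomness. For $S\subseteq\{1,\dots,n\}$, consider the auxiliary process that enlarges the space exactly at the times in $S$, without performing the test. At $k\in S$, let $u_k^\perp$ be the normalized component of $u_k$ orthogonal to $V_{k-1}$, and let $g_k=\sqrt D\ip{\theta}{u_k^\perp}$. If this component is zero, put $g_k=0$. Otherwise $g_k$ is standard normal given the past of the auxiliary process, because that past reveals only the projection of $\theta$ onto $V_{k-1}$.

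Suppose the actual process enlarges exactly at the times in $S$. Then the two processes coincide, $g_k^2>8\kappa$ for all $k\in S$, and $D\|\widehat\theta_n\|^2=\sum_{k\in S}g_k^2$. For a standard normal $g$,
\[
\E\big[e^{g^2/4}\mathbf 1\{g^2>8\kappa\}\big]\le e^{-\kappa}\,\E e^{3g^2/8}=2e^{-\kappa}.
\]
Summing over $S$ gives
\[
\E e^{D\|\widehat\theta_n\|^2/4}\le\sum_S(2e^{-\kappa})^{|S|}=(1+2e^{-\kappa})^n\le e^{D/128}.
\]
Markov's inequality yields $\PP(\|\widehat\theta_n\|>\frac14)\le e^{D/128-D/64}$. Finally, $\|\widehat\theta_k\|$ is nondecreasing in $k$.
\end{proof}

Call a multi-thread algorithm \emph{non-blocking} if any thread, run alone from any reachable state, calls the oracle or produces the output after finitely many steps. AsyZOTVR is non-blocking. Some such condition is needed for a bound involving the delay, since otherwise all threads but one could stay idle.

\begin{theorem}\label{thm:lower}
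Let $T\ge2$, $N\ge C\ln^2T$, $l\ge1$ and $L,\Delta>0$. Consider any randomized algorithm that makes at most $T$ oracle calls and outputs an arbitrary point $\widehat x$. In each case below, there is an instance satisfying Assumption~\ref{ass:smooth} on which the inequality holds with probability at least $\frac12$.
\begin{enumerate}
\item[(a)] For $\delta>0$ and some oracle with errors at most $\delta$,
\[
\|\nabla f(\widehat x)\|^2\ge c\min\big\{L\Delta,\ L\delta\sqrt{N/\Lambda}\big\}.
\]
\item[(b)] For exact values, if the algorithm is non-blocking with $p=\tau+1$ threads, then under some schedule of delay at most $\tau$,
\[
\|\nabla f(\widehat x)\|^2\ge c\min\big\{L\Delta,\ (\tau+1)L\Delta/T\big\}.
\]
\item[(c)] For $\delta>0$ and some oracle whose error is a fixed function of the query, bounded by $\delta$,
\[
\|\nabla f(\widehat x)\|^2\ge c\min\big\{L\Delta,\ L\delta\sqrt{N/\ln T}\big\}.
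\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $x_0=0$. All components will equal
\[
f_i(x)=\alpha F\big(x\sqrt{L/(C_2\alpha)}\big)
\]
for some $\alpha>0$. If $F$ is $C_2$-smooth, then $f_i$ is $L$-smooth. Gaps and errors are multiplied by $\alpha$, and $\|\nabla F\|\ge\frac12$ becomes $\|\nabla f\|^2\ge L\alpha/(4C_2)$. We work with $F$ from now on.

In (a) and (b) we choose a power of two $M\le5T$. Set $D_1=\lfloor N/2\rfloor$ and $D_j=D:=\lfloor N/(2H)\rfloor$ for $j\ge2$, and ignore unused coordinates. Since $H=O(\ln T)$, the hypothesis on $N$ makes $D/\ln T$ larger than any prescribed constant. Draw the keys independently, with law $\mathcal N(0,I/D_j)$ at height $j$. Gaussian concentration gives
\begin{equation}\label{bad}
\PP\big(\|\theta_v\|\notin[\tfrac9{10},\tfrac32]\big)\le2e^{-cD},\qquad
\PP(s_v(y)>0)\le e^{-D/8}\quad\text{if $y$ is independent of $\theta_v$}.
\end{equation}
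The second bound holds because $s_v(y)>0$ requires $\ip{\theta_v}{y_j}>\|y_j\|/2$.

In each case we analyze a simulated run, cut off if it attempts more than $T$ calls. We show that, with probability at least $\frac12$, the keys have admissible norms, the simulated answers are legal, and the output has a large gradient. The real oracle returns the simulated answer when it is legal and the true value otherwise. On that event the real and simulated runs agree. Averaging over the keys then gives a fixed instance.

\emph{(a)} We may assume $\delta\le\Delta$, since the result for $\delta=\Delta$ already gives $cL\Delta$. Then $\Lambda=\ln(e+T\delta/(\sqrt N\Delta))\le\ln(e+T)$. Put
\[
\eta=\sqrt{8\Lambda/D_1}\le\tfrac18,\qquad n=\lfloor D_1e^\Lambda/256\rfloor\ge1 .
\]
Let $M$ be the least power of two with $M\ge2\lceil T/n\rceil+1$. Since $e^\Lambda\ge T\delta/(\sqrt N\Delta)$,
\begin{equation}\label{Mbound}
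M\le C\Big(1+\frac{\Delta}{\sqrt N\delta}\Big).
\end{equation}

Split the calls into consecutive phases of at most $n$ calls, all but the last of length $n$. In phase $k$, start the process of Lemma~\ref{lem:lazy} afresh, with $\kappa=\Lambda$, for the key $\theta=\theta_{2k-1}\in\R^{D_1}$. On a query $y$, feed the process $u=y_1/\|y_1\|$, or $u=0$ if $y_1=0$. Then answer with $F^{[2k-2]}(y)$, evaluated with the updated $\widehat\theta$ in place of $\theta$. By Lemma~\ref{lem:hard}(i), the queries of this phase depend on $\theta$ only through the earlier estimates, so Lemma~\ref{lem:lazy} applies. These queries are independent of all $\theta_v$ with $v\ge2k$. The output is independent of $\theta_{M-1}$.

By (\ref{bad}) and Lemma~\ref{lem:lazy}, outside an event of probability at most
\[
2Me^{-cD}+(T+1)Me^{-D/8}+Te^{-D_1/128}\le\tfrac12,
\]
the following all hold. The key norms are admissible. All estimates have norm at most $\frac14$. Every query of phase $k$ has $s_v\le0$ for all $v\ge2k$. The output has $s_{M-1}\le0$.

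On this event, consider a query $y$ of phase $k$. Let $s$ and $\widehat s$ be the values of $s_{2k-1}(y)$ computed with $\theta$ and with $\widehat\theta$. Then
\[
|s-\widehat s|\le\eta\|y_1\|,\qquad\max\{s,\widehat s\}\le\big(\tfrac14+\tfrac18-\tfrac12\big)\|y_1\|=-\tfrac18\|y_1\| .
\]
In particular $s\le0$, so $F(y)=F^{[2k-2]}(y)$. The error of the answer is thus at most $|\psi_{-6,1}(s)-\psi_{-6,1}(\widehat s)|$. If $\|y_1\|\ge56$, both terms vanish. Otherwise the error is at most $4\cdot56\,\eta=224\eta$. By Lemma~\ref{lem:hard}(iii), the output has $\|\nabla F\|\ge\frac12$.

Choose $\alpha=\min\{\Delta/(C_2M),\ \delta/(224\eta)\}$. Then the gap is at most $\Delta$ and the answers are legal. By (\ref{Mbound}) and $\Lambda\ge1$, we have $\alpha\ge c\min\{\Delta,\delta\sqrt{N/\Lambda}\}$.

\emph{(b)} Schedule the threads in rounds. In each round, each thread in turn receives the answer to its previous call, if any, and runs until it makes its next call or produces the output. The delay is at most $p-1=\tau$. Only calls of completed rounds are answered, and there are at most $\lfloor T/p\rfloor$ such rounds.

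Let $M$ be the least power of two with $M\ge\lfloor T/p\rfloor+2$. Answer the calls of round $k$ with $F^{[k-1]}$. These calls are then independent of all $\theta_v$ with $v\ge k$, and the output is independent of $\theta_{M-1}$. By (\ref{bad}), a union bound and Lemma~\ref{lem:hard}, with probability at least $\frac12$ the key norms are admissible, all answers equal the values of $F$, and the output has $\|\nabla F\|\ge\frac12$. Take $\alpha=\Delta/(C_2M)$.

\emph{(c)} Here the usual argument of hiding one direction suffices (cf.\ \cite{singer,risteski,jin}). Let $\theta$ be uniform on the unit sphere and take $F(y)=\nu(y-\theta)$, which is $1$-smooth with gap less than $1$. Put $\eta=C\sqrt{\ln T/N}\le\frac12$. Answer $\sqrt{2+\|y\|^2}$ when $|\ip{\theta}{y}|\le\eta\|y\|$, and $F(y)$ otherwise. The error is at most $2\eta$.

The simulated run that always receives $\sqrt{2+\|y\|^2}$ is independent of $\theta$. By (\ref{sphere}), with probability at least $\frac12$ all its queries and its output satisfy $|\ip{\theta}{y}|\le\eta\|y\|$. Then the output has $\|y-\theta\|^2\ge\frac34$, so $\|\nabla F(y)\|^2\ge\frac37>\frac14$. Take $\alpha=\min\{\Delta,\delta/(2\eta)\}$.
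\end{proof}

Part (a) matches the floor of Corollary~\ref{cor:budget}, including the argument of the logarithm. Part (c) shows that the same floor is unavoidable for fixed, repeatable errors whenever $\Lambda$ is of order $\ln T$. Combining the bounds gives the minimax error.

\begin{corollary}\label{cor:minimax}
Let $T\ge2C_1Nl$, $N\ge C\ln^2T$ and $p=\tau+1$, and put
\[
\mathcal E=\frac{(\tau+1)L\Delta}T+L\delta\sqrt{\frac N\Lambda}.
\]
If $N\sqrt l\,L\Delta/T\le\mathcal E\le L\Delta$, then the minimax value of $\E\|\nabla f(\widehat x)\|^2$ over non-blocking algorithms with $T$ calls and delay at most $\tau$ is $\Theta(\mathcal E)$, and AsyZOTVR attains this order.
\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:budget}. For the lower bound, use whichever of parts (a) and (b) of Theorem~\ref{thm:lower} gives the larger value.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

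We improved both terms in the convergence theorem of Gu, Huo and Huang, under weaker assumptions on the objective, the oracle and the schedule. With values accurate to $\delta$, the floor falls from $NL\delta$ to $O(L\delta\sqrt{N/\Lambda})$. This is optimal in dimension $N\gtrsim\ln^2T$, and it is attained at the best known variance-reduced rate with an optimal additive delay term.

Our bounds count oracle calls only. Unlike AsyDSZOVR, the algorithm updates the iterate densely, solves linear programs, and relies on atomic counters and compare-and-swap. We leave open whether sparse updates can attain the same floor, and what the optimal floor is in smaller dimensions.

\end{document}
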